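# Linear Convergence of Outer Approximation for Almost Every Translation and Tilt of a Reverse Convex Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimizing $f(x)$ subject to $h(x)\le0$ and $g(x)\ge0$, where $f,g,h$ are finite convex functions on $R^n$, $n\ge2$. The set $\{g<0\}$ is bounded, and a point with $h\le 0$ and value below the optimum is known. Tuy proved that an outer approximation algorithm converges under stability and Slater conditions, but gave no rate. We study a variant which solves, at each iteration, his subproblem and $2n+2$ convex programs exactly. Replace $g(x)$ by $g(x+t)+\langle a,x+t\rangle$. For almost every small $(t,a)$ leaving the problem feasible, the variant converges linearly to the unique global solution. No smoothness, stability or Slater condition is required. For $n\ge3$, neither $t$ nor $a$ alone ensures linearly decreasing residuals for any outer approximation method with boundedly many cuts per iteration. A uniformly random translation of small radius $\sigma$ nevertheless gives residual $\delta\le\sigma$ in $O(\sigma^{-(n-1)/2}\log(2\sigma/\delta))$ expected iterations, which is optimal for such methods in fixed dimension. Under Slater's condition, Tuy's unchanged algorithm has error eventually below $\exp(-k/\log^2k)$ for almost every small tilt leaving the problem feasible.

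**Key Words.** Reverse convex constraints, outer approximation, linear convergence, generic perturbations, Macbeath regions.

## 1. Introduction

Let $f,g,h:R^n\to R$ be convex, and consider
$$\text{(P)}\qquad \text{minimize } f(x),\quad\text{s.t. } h(x)\le0,\quad g(x)\ge0 .$$
The feasible set is $D\setminus G$, where $D=\{h\le0\}$ and $G=\{g<0\}$. Finding the nearest point outside an open convex set is a basic instance.

Tuy's algorithm (Ref. 1, Algorithm 7.1) encloses the current level set of $f$ on $D$ in a polytope $S_k$ and solves
$$(\mathrm Q_k)\qquad e_k=\max\{g(x):x\in S_k\}.$$
We call $e_k$ the *residual*. His main result (Ref. 1, Theorem 7.1) states that, under stability and Slater conditions, the best feasible points found cluster at global solutions. It gives no rate.

The scheme has been refined by Thoai (Ref. 2), Tuy (Ref. 3), and Bigi, Frangioni and Zhang (Ref. 4). Stability can be avoided by accepting slightly infeasible points (see Ref. 5) or by changing the optimality criterion (Zhang, Ref. 6). These works establish convergence and approximate optimality.

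For the related problem of minimizing a difference of convex functions, Pirani and Ulus (Ref. 7) obtain a polynomial approximation rate. Pirani (Ref. 8) bounds the number of cuts by $O(\delta^{-r/2})$ when the approximated component is $C^2$ and curved in $r$ directions. Uniform approximation of a convex body takes order $\delta^{-(n-1)/2}$ facets in the worst case (Refs. 9 and 10).

Better behavior is known under regularity. Second-order bounds limit the clustering of branch-and-bound boxes at a smooth nondegenerate minimum (Ref. 11). Nondegeneracy is generic for smooth or semialgebraic data when both objective and constraints are perturbed (Refs. 12 and 13). Averaging the cost over a perturbation is the idea of smoothed analysis (Ref. 14), applied to local methods in Ref. 15.

We allow arbitrary convex data, subject to assumptions (i) and (ii) of Section 2. For $p=(t,a)$, let $\mathrm P(p)$ be problem P with $g$ replaced by
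$$g_p(x)=g(x+t)+\langle a,x+t\rangle. \tag{1}$$
We call $t$ the *translation* and $a$ the *tilt*. Our main result is that a modified algorithm converges linearly for almost every small $p$ such that $\mathrm P(p)$ is feasible. For $n\ge3$, both components of $p$ are needed. We also determine the expected cost under translation alone, and prove a nearly linear rate for Tuy's own algorithm under almost every small tilt that preserves feasibility, assuming Slater's condition. Throughout, we count iterations, and subproblems are solved exactly.

The difficulty is that the optimal value is only quasiconcave in $t$ or in $a$, and may be discontinuous. We therefore work with its whole chain of convex level sets, and extend to such chains two classical facts about a single convex body.

Section 2 fixes the assumptions. Section 3 describes what holds for almost every perturbation, and Section 4 contains the counting estimates. Section 5 treats the original algorithm. Section 6 gives lower bounds. Section 7 presents the improved algorithm and the main theorem.

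## 2. Basic Assumptions

Let $n\ge2$. As in Ref. 1, we assume:

(i) $f,g,h$ are finite and convex, $G$ is bounded, and $D\setminus G\ne\emptyset$;

(ii) a point $w\in D\cap G$ is known with $f(w)<\min\mathrm P$.

Only in Section 5 do we use Slater's condition, in the form in which it enters Tuy's proof:

(iii) $h(w)<0$.

Write $B$ for the closed unit ball, $H_A$ for the support function of $A$, $\|\cdot\|_A$ for its gauge, and $A^\circ$ for its polar. Put $d=(n-1)/2$. The letter $c$ denotes positive constants depending only on $n$. Constants $C$ may depend on the data. Both may change from line to line. A *chain* is a family totally ordered by inclusion.

Take $w=0$, and fix a polytope $S$ with $\bar G\subset\operatorname{int}S$. After rescaling $x$ and $g$, we may suppose that $S\subset B$ and that $g$ is $\frac12$-Lipschitz on $2B$. Set $\kappa=2/|g(0)|\ge4$ and
$$K(\beta)=\{x\in D\cap S:f(x)\le\beta\}.$$
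Fix $\beta_0\in(f(0),\min\mathrm P)$ and $\bar\alpha>\max_Sf$. Since $K(\beta_0)$ is a compact subset of $G$, there is $\sigma_0\in(0,\frac12]$ such that, for all $p\in\Omega=\sigma_0B\times\sigma_0B$,
$$g_p(0)\le-1/\kappa,\qquad g_p<0\text{ on }K(\beta_0)+\sigma_0B,\qquad g_p>0\text{ on }\partial S. \tag{2}$$
Then $g_p$ is 1-Lipschitz on $B$, and $G_p=\{g_p<0\}$ satisfies $B/\kappa\subset\bar G_p\subset\operatorname{int}S$. For $x\notin G_p$, let $\pi(x)$ be the point of $[0,x]$ on $\partial G_p$. Define
$$\psi_p(\beta)=\max_{K(\beta)}g_p,\qquad \alpha(p)=\min\{f(x):x\in D\cap S,\ g_p(x)\ge0\},$$
with $\alpha(p)=\bar\alpha$ if the last set is empty.

**Lemma 2.1.** Let $p\in\Omega$. Then $\alpha(p)>\beta_0$ and, for $f(0)\le\beta<\bar\alpha$,
$$\beta<\alpha(p)\iff\psi_p(\beta)<0. \tag{3}$$
If $\mathrm P(p)$ is feasible, its value is $\alpha(p)$, its solutions lie on $\partial G_p$, and $\psi_p(\alpha(p))=0$. Moreover,
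$$K(\beta)\subset K(\alpha(p))+C(\beta-\alpha(p))B,\qquad\beta\ge\alpha(p). \tag{4}$$

**Proof.** The first assertions follow from (2) and the definitions. If $x\in D$ and $g_p(x)>0$, then $\pi(x)\in D\cap S$ and $f(\pi(x))>f(0)$. Convexity gives $f(\pi(x))<f(x)$, which proves the claims about $\mathrm P(p)$. Finally, $x\in K(\beta)$ implies $x/(1+\lambda)\in K(\alpha(p))$ for $\lambda=(\beta-\alpha(p))/(\beta_0-f(0))$. □

**Definition 2.1.** A feasible problem $\mathrm P(p)$ is *stable* if $\psi_p(\beta)>0$ for all $\beta>\alpha(p)$. It is *calm with modulus $\Lambda$* if
$$\beta-\alpha(p)\le\Lambda\psi_p(\beta),\qquad\alpha(p)\le\beta\le\bar\alpha. \tag{5}$$

Stability says that $\inf\{f(x):x\in D,\ g_p(x)>0\}=\alpha(p)$, which is Tuy's condition. Calm problems are stable.

## 3. Stabilization by Translation and Tilt

**Proposition 3.1.** Fix either component of $p\in\Omega$. For almost every value of the other, $\mathrm P(p)$ is infeasible or calm.

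**Proof.** Call the free component $v$, and let it range over the open ball. Since $\psi_v(\beta)$ is convex in $v$, (3) shows that the sets $\{\alpha>\beta\}$ are open and convex.

Let $x$ solve a feasible problem. Replacing $t$ by $t+\theta x$, or $a$ by $a+\theta(x+t)$, with small $\theta>0$, makes $g_p(x)$ positive. Here $x+t\neq0$ because $g_p(-t)<0$. By Lemma 2.1, this lowers $\alpha$. Hence, if $\sup\alpha<\bar\alpha$, the maximizers of $\alpha$ form a convex set without interior. So it suffices to consider $v$ with $\alpha(v)<\sup\alpha$.

For each rational point $v_0$, the function $\min\{\alpha,\alpha(v_0)\}$ is monotone on rays from $v_0$. By the theorems of Lebesgue and Fubini, it has a finite radial derivative almost everywhere. Thus, for almost every $v$ under consideration, there are $C$ and a rational $v_0$ with $\alpha(v_0)>\alpha(v)$ such that $v_\theta=v+\theta(v_0-v)$ satisfies
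$$\min\{\alpha(v_\theta),\alpha(v_0)\}\le\alpha(v)+C\theta,\qquad0\le\theta\le1 .$$

Choose $\beta_1\in(\alpha(v),\alpha(v_0))$ and put $b=-\psi_{v_0}(\beta_1)>0$. Let $\beta\in[\alpha(v),\beta_1]$. For $\theta\in(0,1]$ with $\theta\ge\min\{1,\psi_v(\beta)/b\}$,
$$\psi_{v_\theta}(\beta)\le(1-\theta)\psi_v(\beta)-\theta b<0 .$$
By (3), $\beta\le\alpha(v)+C\theta$. This proves (5) for $\beta\le\beta_1$. In particular $\psi_v(\beta_1)>0$, so monotonicity of $\psi_v$ extends (5) up to $\bar\alpha$ with a larger modulus. □

McMullen (Ref. 16) showed that almost every boundary point of a convex body lies on a ball contained in the body. We need a version for chains.

**Lemma 3.1.** Let $\mathcal T$ be a countable chain of compact convex subsets of $\sigma B$. For almost every $t\in\sigma B$ there is $r>0$ with the following property: whenever $t\in T\in\mathcal T$, some ball of radius $r$ contains $t$ and lies in $T$.

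**Proof.** Fix $r<\sigma$, and put $T^-=\{x:x+rB\subset T\}$ and $T^+=T^-+rB$. We claim that, for compact convex $U\subset T$,
$$\operatorname{vol}(T^+\setminus U)\ge\operatorname{vol}(T^-\setminus U^-). \tag{6}$$
This is clear if $U=\emptyset$. Otherwise, let $u(x)$ maximize $\langle u,x\rangle-H_U(u)$ over unit vectors. Then $\langle u(x)-u(x'),x-x'\rangle\ge0$, so the map $x\mapsto x+ru(x)$ does not decrease distances or outer measure. For $x\notin U^-$ the maximum exceeds $-r$, so the image of $x$ is outside $U$. For $x\in T^-$ the image is in $T^+$. This proves (6).

Complete a finite subchain to $\emptyset=T_0\subset\dots\subset T_m=\sigma B$. The sets $T_i^+\setminus T_{i-1}$ are disjoint and meet no $T_l\setminus T_l^+$. By (6), their total volume is at least $(\sigma-r)^n\operatorname{vol}B$. Exhausting $\mathcal T$ by finite subchains gives
$$\operatorname{vol}\bigcup_{T\in\mathcal T}(T\setminus T^+)\le(\sigma^n-(\sigma-r)^n)\operatorname{vol}B .$$
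Let $r\to0$. □

**Proposition 3.2.** For almost every $p\in\Omega$ such that $\mathrm P(p)$ is feasible, the problem is calm and the following holds. Let $K=K(\alpha(p))$, let $x^*$ be optimal, and let $u^*$ be a subgradient of $g_p$ at $x^*$, normalized to length one. Then, for some $C$ depending on $p$,
$$|u-u^*|^2\le C\,(H_{G_p}(u)-H_K(u)),\qquad|u|=1, \tag{7}$$
$$|x-x^*|^2\le C\langle u^*,x^*-x\rangle,\qquad x\in K, \tag{8}$$
$$H_K(u)\le\langle u,x^*\rangle+C|u-u^*|^2,\qquad u\in R^n. \tag{9}$$

**Proof.** For fixed $a$, apply Lemma 3.1 to the sets $\{t\in\sigma_0B:\psi_{(t,a)}(\beta)\le0\}$, with $\beta\ge f(0)$ rational. Do the same with $t$ and $a$ exchanged. The exceptional sets here and in Proposition 3.1 are Borel subsets of $\Omega$, so they are null by Fubini's theorem.

Take $p$ outside them, and let $\beta\uparrow\alpha(p)$. The union of the sets $K(\beta)$ is dense in $K$, and the balls given by the lemma have convergent subsequences. We obtain $r>0$ and $v,v'\in B$ such that $g_{(t',a)}\le0$ on $K$ for $t'\in t+r(B-v)$, and $g_{(t,a')}\le0$ on $K$ for $a'\in a+r(B-v')$. That is,
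$$K+r(B-v)\subset\bar G_p,\qquad r(|x+t|-\langle v',x+t\rangle)\le-g_p(x)\quad(x\in K).$$

The first relation gives $H_{G_p}(u)-H_K(u)\ge r(1-\langle u,v\rangle)$ for unit $u$. The left side vanishes at $u^*$. Thus $v=u^*$, and (7) follows.

The second relation, at $x^*$, shows that $v'$ is the unit vector along $x^*+t$. Let $\Pi$ be the orthogonal projection with kernel $Rv'$. Since $|x+t|\le2$ on $K$,
$$|\Pi(x-x^*)|^2=|x+t|^2-\langle v',x+t\rangle^2\le-4g_p(x)/r\le C\langle u^*,x^*-x\rangle .$$
As $-t\in G_p$, we have $\langle u^*,v'\rangle>0$. Therefore $|\Pi z|+|\langle u^*,z\rangle|$ is a norm. Together with $0\le\langle u^*,x^*-x\rangle\le2$, this yields (8).

Finally, (8) gives $\langle u,x-x^*\rangle\le|u-u^*||x-x^*|-|x-x^*|^2/C$ on $K$, which implies (9). □

## 4. Separated Sequences and Nested Convex Bodies

**Definition 4.1.** Let $0<s\le\Delta$. An *$(s,\Delta)$-sequence* in a compact convex set $A$ consists of pairs $(y_i,u_i)$ such that:

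- $y_i\in A$, $|u_i|=1$, and $H_A(u_i)\le\langle u_i,y_i\rangle+\Delta$;
- for $i\ne j$, at least one of $\langle u_i,y_i-y_j\rangle$ and $\langle u_j,y_j-y_i\rangle$ is at least $s$.

The first lemma adapts the argument of Refs. 9 and 10.

**Lemma 4.1.** An $(s,\Delta)$-sequence in $A\subset B$ has at most $c(1+1/\Delta)^d(\Delta/s)^n$ terms.

**Proof.** The $y_i$ are $s$-separated, which settles the case $\Delta>1$. Let $\Delta\le1$. The points $y_i+u_i$ lie within $\Delta$ of $\partial(A+B)$, and this surface is the image of the sphere of radius 2 under the nearest-point map. So they fall into at most $c\Delta^{-d}$ groups of diameter at most $3\sqrt\Delta$.

Since $\langle u_i-u_j,y_i-y_j\rangle\ge-2\Delta$, within one group we have $|y_i-y_j|^2+|u_i-u_j|^2\le16\Delta$. Fix a member $(y_0,u_0)$ and use the norm $\|z\|=|\langle u_0,z\rangle|+4\sqrt\Delta\,|z|$. It majorizes each $\langle u_i,z\rangle$ of the group, so $\|y_i-y_j\|\ge s$. Also $|\langle u_0,y_i-y_0\rangle|\le17\Delta$, so $\|y_i-y_0\|\le33\Delta$. By comparison of volumes, the group has at most $(1+66\Delta/s)^n$ members. □

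For $x$ in a convex body $W$, let $M(W,x)=(W-x)\cap(x-W)$ be its Macbeath region, centered at the origin. Convexity gives
$$M(W,\theta x+(1-\theta)x')\supset\theta M(W,x),\qquad x,x'\in W,\ 0\le\theta\le1. \tag{10}$$
For one body, the next lemma is a form of the economic cap covering (Refs. 17 and 18), whose selection argument we borrow. The additional point is a volume bound for a whole chain.

**Lemma 4.2.** Let $\mathcal W$ be a chain of convex bodies with $B\subset W\subset5B$, and let $0<\eta\le1/6$. Call $(W,x)$ a *site* if $W\in\mathcal W$ and $1-2\eta\le\|x\|_W\le1-\eta$. There are finitely many points $x_j$ and symmetric convex bodies $M_j$, with $\sum_j\operatorname{vol}M_j\le c$, such that every site satisfies, for some $j$,
$$x\in x_j+cM_j,\qquad c^{-1}M_j\subset M(W,x)\subset cM_j. \tag{11}$$

**Proof.** At a site, $\eta B\subset M(W,x)\subset5B$. Define its *rank* as $\lfloor\log_2\operatorname{vol}M(W,x)\rfloor$ and its *core* as $x+\frac12M(W,x)$. A point $\xi=x+z/2$ of the core satisfies $\xi=\frac12x+\frac12(x+z)$ and $x=\frac23\xi+\frac13(x-z)$. Hence
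$$\tfrac12M(W,x)\subset M(W,\xi)\subset\tfrac32M(W,x),\qquad1-3\eta\le\|\xi\|_W\le1-\eta/2. \tag{12}$$

In each rank, select a maximal family of sites $(W_j,x_j)$ with disjoint cores, and put $M_j=M(W_j,x_j)$. The core of any site meets a selected core of the same rank, say at $\xi$. The bodies $M(W,\xi)$ and $M(W_j,\xi)$ are nested and have comparable volumes. Denote them by $M\subset M'$. For $z\in M'$, the set $\frac12(M+[-z,z])\subset M'$ contains more than $\|z\|_M$ translates of $\frac12M$ with disjoint interiors. So $M'\subset cM$, and (11) follows from (12).

For the volume bound, fix a unit vector $\omega$ and put
$$\rho_W=1/\|\omega\|_W\in[1,5],\qquad\varphi_W(\rho)=(\operatorname{vol}M(W,\rho\omega))^{1/n},\qquad\mu_W=\varphi_W((1-\eta)\rho_W).$$
By (10), $\varphi_W(\rho)/\rho$ is nonincreasing and $\varphi_W(\rho)/(\rho_W-\rho)$ is nondecreasing. If $\rho\omega$ lies in the core of $(W,x)$, these facts and (12) give
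$$\rho_W-15\eta\le\rho\le\rho_W,\qquad c^{-1}\mu_W^n\le\operatorname{vol}M(W,x)\le c\mu_W^n. \tag{13}$$
For $W'\subset W$ they also give
$$\mu_{W'}\le\varphi_W((1-\eta)\rho_{W'})\le\mu_W\bigl(1+(\rho_W-\rho_{W'})/\eta\bigr).$$
Consequently $\Psi(W)=\log\mu_W+2\rho_W/\eta$ satisfies
$$\Psi(W)-\Psi(W')\ge(\rho_W-\rho_{W'})/\eta\ge0 .$$

Partition $\mathcal W$ according to $\lfloor\Psi(W)\rfloor$. Since $\eta/c\le\mu_W\le c$, there are at most $c/\eta$ parts. Within a part, $\rho_W$ varies by at most $\eta$ and $\log\mu_W$ by at most 2. By (13), the selected cores from this part which meet the ray through $\omega$ have at most $c$ ranks, and they meet it within one interval of length $16\eta$.

Selected cores of equal rank are disjoint. Hence the lengths cut from the ray by all selected cores add up to at most $c$. Integration in polar coordinates completes the proof. □

Let $0<\sigma\le1$. Let $\mathcal C$ be a family of pairs $(A,T)$ of nonempty compact convex sets, $A\subset B$ and $T\subset\sigma B$, which is totally ordered by componentwise inclusion. An $(s,\Delta)$-sequence in $A$ is *active at $t$* if for each $i$ there is $T_i$ with
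$$(A,T_i)\in\mathcal C,\qquad t\in T_i,\qquad H_{T_i}(u_i)\le\langle u_i,t\rangle+\Delta .$$

**Proposition 4.1.** The lengths of all $(s,\Delta)$-sequences active at $t$ are bounded by a Borel function of $t$ whose mean over $\sigma B$ is at most $c\sigma^{-d}(\Delta/s)^n$.

**Proof.** Put $\eta=2\Delta/\sigma$. If $\eta>1/6$, Lemma 4.1 suffices. Otherwise apply Lemma 4.2 to the bodies $W=A+3B+T/\sigma$. For a term $(y,u)$ active at $t$ through $(A,T)$, set
$$\hat y=y+3u,\qquad x=(1-\eta)(\hat y+t/\sigma).$$
We have $H_W(u)-\langle u,\hat y+t/\sigma\rangle\le\eta$ and $1\le H_W(u)\le5$. Thus $(W,x)$ is a site, and $\eta\le H_{M(W,x)}(u)\le6\eta$. Assign the term to an index $j$ satisfying (11).

First consider the terms of one sequence assigned to $j$. Since $\langle u_i,\hat y_i-\hat y_l\rangle\ge\langle u_i,y_i-y_l\rangle$, the pairs $(\hat y_i,u_i)$ form an $(s,\Delta)$-sequence in the convex hull of the $\hat y_i$. This hull lies in a translate of $cM_j$. By John's theorem, there is a linear map $L$ with $B\subset LM_j\subset\sqrt nB$. The vectors $L^{-\top}u_i$ have lengths between $\eta/c$ and $c\eta$. After normalizing them and rescaling, we obtain an $(s/(c\eta),c\Delta/\eta)$-sequence in a subset of $B$. By Lemma 4.1, it has at most $c\sigma^{-d}(\Delta/s)^n$ terms.

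Next consider any two terms assigned to $j$, active at $t$ and $t'$, with $(A',T')\subset(A,T)$. Put $z=(1-\eta)(t'-t)/\sigma$. Exchanging the summands $t$ and $t'$ shows that $x+z\in W$ and $x'-z\in W$. By (11), $x-(x'-x)/c\in W$. A convex combination of the last two points is $x-z/(1+c)$. Thus $z\in(1+c)M(W,x)$.

It follows that all $t$ at which $j$ is used lie in one translate $Z_j$ of $c\sigma M_j$. The function $c\sigma^{-d}(\Delta/s)^n\sum_j1_{Z_j}$ has the required properties. □

## 5. Rate of the Original Algorithm

We recall Tuy's algorithm for $\mathrm P(p)$, also allowing a start without a feasible point.

**Algorithm 5.1.** Let $\alpha_1$ be $\bar\alpha$ or the value of a feasible point of $S$. Choose a polytope $S_1$ with $K(\alpha_1)\subset S_1\subset S$.

*Iteration $k$.* Let $z^k$ maximize $g_p$ on $S_k$, with value $e_k$. Stop if $e_k\le0$. Otherwise find $x^k\in[0,z^k]$ with $\max\{f(x^k)-\alpha_k,g_p(x^k)\}=0$. Take $q^k\in\partial f(x^k)$ if $x^k\in D$, and $q^k\in\partial h(x^k)$ if not. Form $S_{k+1}$ by adding
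$$l_k(x)=\langle q^k,x-x^k\rangle+\max\{h(x^k),0\}\le0 .$$
Set $\alpha_{k+1}=f(x^k)$ if $x^k$ is feasible, and $\alpha_{k+1}=\alpha_k$ otherwise.

**Theorem 5.1.** Assume (i)–(iii). For almost every $a\in\sigma_0B$ such that $\mathrm P(p)$ is feasible, where $p=(0,a)$, Algorithm 5.1 either stops with $\alpha_k=\alpha(p)$ or satisfies
$$\max\{e_k,\ \alpha_k-\alpha(p)\}\le\exp(-k/\log^2k)\quad\text{for all large }k.$$

**Proof.** By Proposition 3.1, it suffices to fix an integer $\Lambda$ and consider those $a$ for which (5) holds. The constants below may depend on $\Lambda$ but not on $a$. Choose $r>0$ with $rB\subset K(\beta_0)$, and let $K=K(\alpha(p))$.

The subgradient inequality gives $l_k\le f-\alpha_{k+1}$ or $l_k\le h$. Hence $K(\alpha_k)\subset S_k$ and $-C\le l_k(0)<0$. In particular,
$$0\le\alpha_k-\alpha(p)\le\Lambda e_k,$$
so only $e_k$ needs to be estimated.

Write the cut as $\langle y_k,x\rangle\le1$, so that $y_k\in K^\circ\subset B/r$. Write $x^k=(1-\theta_k)z^k$, and put
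$$s_k=\langle y_k,x^k\rangle-1+\theta_k=\frac{\max\{h(x^k),0\}}{|l_k(0)|}+\theta_k .$$
Then $r\le|x^k|\le1$ and $e_k+|g_p(x^k)|\le\theta_k\le s_k\le1/r$. Since $z^k$ satisfies the earlier cuts,
$$\langle x^k,y_k-y_i\rangle\ge s_k,\qquad i<k .$$

Both $h(x^k)$ and $f(x^k)-\alpha(p)$ are at most $Cs_k$. By (iii) and convexity, $\tilde x=x^k/(1+Cs_k)$ lies in $K$ for a suitable $C$, and $g_p(\tilde x)\ge-Cs_k$. It follows that
$$H_{K^\circ}(x^k)\le\langle x^k,y_k\rangle+Cs_k .$$
Let $T_\beta=\{a'\in\sigma_0B:\psi_{(0,a')}(\beta)\le0\}$. Then $a\in T_{\alpha(p)}$, and every $a'$ in this set satisfies $\langle\tilde x,a'-a\rangle\le-g_p(\tilde x)\le Cs_k$.

The pairs $(rK(\beta)^\circ,T_\beta)$, $\beta\ge\beta_0$, decrease componentwise with $\beta$. We have shown that the terms $(ry_k,x^k/|x^k|)$ with $s\le s_k<2s$ form an $(rs,Cs)$-sequence active at $a$. Sum Proposition 4.1 over dyadic $s$. The number of iterations with $e_k\ge\exp(-2^m)$ is then bounded by a function of $a$ with mean at most $C2^m$.

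By Markov's inequality and the Borel–Cantelli lemma, for almost every $a$ this number is at most $2^mm^{3/2}$ for all large $m$. As $e_k$ is nonincreasing, $e_k\le\exp(-k/(C\log^{3/2}k))$ for large $k$. This implies the assertion. □

## 6. Limits of Outer Approximation

Let $F_p(\delta)$ be the least number of facets of a polytope which contains $K(\alpha(p))$ and on which $g_p\le\delta$. By an *outer approximation method* we mean any method generating polytopes $S_k\supset K(\alpha(p))$. If it adds boundedly many cuts per iteration, it needs order $F_p(\delta)$ iterations, up to an additive constant, to reach residual $\delta$.

In the examples we omit the rescaling of Section 2, which only multiplies $t,a,\delta$ by constants.

**Lemma 6.1.** Let $0<\delta\le\sigma\le1/16$, $0\le\lambda\le\sigma$, and $|\omega_0|=1$. A polytope $X\subset R^n$ with
$$B\subset X\subset-\lambda\omega_0+(1+\lambda+\delta)B$$
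has at least $c^{-1}\sigma^{-d}\log(2\sigma/\delta)$ facets.

**Proof.** For unit $\omega$, put $m(\omega)=\sigma|\omega-\omega_0|^2+\delta$. Then $H_X(\omega)\le1+m(\omega)$, so some facet cuts off $(1+2m(\omega))\omega$. Since $B\subset X$, its unit normal $u$ satisfies $|u-\omega|^2\le4m(\omega)$. The function $\sqrt m$ is $\sqrt\sigma$-Lipschitz, so $\frac49m(u)\le m(\omega)\le4m(u)$.

Thus the directions served by one facet have mass at most $c$ for the measure $m(\omega)^{-d}\,d\omega$. Each zone $2^{-i}\le|\omega-\omega_0|<2^{1-i}$ with $1\le4^i\le\sigma/\delta$ has mass at least $\sigma^{-d}/c$. Summing over these zones proves the lemma. □

**Proposition 6.1.** Let $f(x)=|x|$, $g(x)=|x|^2-1$, and $h=-1$. If $|t|,|a|\le\sigma\le1/32$ and $0<\delta\le\sigma$, then
$$F_p(\delta)\ge c^{-1}\sigma^{-d}\log(2\sigma/\delta).$$

**Proof.** The set $G_p$ is a ball of radius at least 1, with center within $3\sigma/2$ of the origin. The set $K(\alpha(p))=\alpha(p)B$ touches it from inside, and $\alpha(p)\ge3/4$. Passing to $\{g_p\le\delta\}$ increases the radius by at most $\delta/2$. Divide by $\alpha(p)$ and apply Lemma 6.1 with $2\sigma$. □

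Linear convergence is therefore the best possible general conclusion. The next result shows that a single perturbation does not ensure it. The use of Baire's theorem to produce irregular approximation behavior goes back to Gruber and Kenderov (Ref. 19).

**Theorem 6.1.** Let $n\ge3$. There is a problem satisfying (i)–(iii) such that, for almost every small $t$ and $p=(t,0)$, problem $\mathrm P(p)$ is feasible and
$$\limsup_{\delta\to0}F_p(\delta)/\log(1/\delta)=\infty. \tag{14}$$
There is also such a problem for almost every small $a$ and $p=(0,a)$.

**Proof.** Let $\mathcal E$ be the compact metric space of convex bodies $E$ with $B\subset E\subset2B$. For a unit vector $\omega$, put $y=\omega/\|\omega\|_E$. Let $\nu(E,\omega,\delta)$ be the least $k$ such that some polytope $X$ with at most $k$ facets, or at most $k$ vertices, satisfies
$$\tfrac12(E+y)\subset X\subset(1+\delta)E. \tag{15}$$
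By compactness, $\nu$ is lower semicontinuous in $(E,\omega)$. Hence the condition
$$\nu(E,\omega,\delta)>m\log(1/\delta)\quad\text{for some }\delta<1/m$$
is open in $(E,\omega)$. Let $U_m(E)$ be the set of $\omega$ satisfying it. We construct $E$ for which every $U_m(E)$ has full measure.

*Step 1: Points near the apex of a cone.* Suppose that, in suitable affine coordinates $(z,\zeta)\in R^{n-1}\times R$, the body $E$ lies in $\Gamma=\{|z|\le\zeta\}$ and contains $\Gamma\cap\{\zeta\le1\}$. Let $y=\lambda(\omega_0,1)$, where $|\omega_0|=1$ and $0<\lambda\le\sigma\le1/16$.

A polytope $X$ satisfying (15) lies in the interior of $\Gamma'=\Gamma-(0,C\delta)$. In the hyperplane $\zeta=(1+\lambda)/2$, it contains the ball with center $\lambda\omega_0/2$ and radius $1/2$. The section of $\Gamma'$ is the ball with center $0$ and radius $(1+\lambda)/2+C\delta$.

Both the section of $X$ and its central projection from the apex of $\Gamma'$ onto this hyperplane lie between these balls. The section has no more facets than $X$, and the projection has no more vertices. Since $n\ge3$, we may intersect the former with, and project the latter orthogonally onto, a two-dimensional plane through both centers. A polygon has as many edges as vertices, so the planar case of Lemma 6.1 gives
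$$\liminf_{\delta\to0}\nu(E,\omega,\delta)/\log(1/\delta)\ge c^{-1}\sigma^{-1/2}.$$
Thus $\omega\in U_m(E)$ whenever $\lambda\le\sigma_m$, where $\sigma_m>0$ does not depend on $E$.

*Step 2: Density.* Fix an open cap $I$ of the unit sphere. Finite intersections $E_0$ of balls, with $B\subset E_0\subset\operatorname{int}2B$, are dense in $\mathcal E$. Up to a null set, $\partial E_0$ consists of open pieces of spheres. By Vitali's covering theorem, finitely many disjoint, arbitrarily small closed caps $Y_j$ in these pieces cover at least half the area of the part of $\partial E_0$ over $I$.

Let $\Gamma_j$ be the circular cone tangent to the corresponding sphere along the rim of $Y_j$. Let $v_j$ be its apex, and $L_j$ its surface between apex and rim. We use only caps for which $L_j$ lies over $I$. The body $E=\operatorname{conv}(E_0\cup\{v_j\}_j)$ belongs to $\mathcal E$ and is as close to $E_0$ as we wish.

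We claim that $E\subset\Gamma_j$. Otherwise some $v_i$, $i\neq j$, lies strictly beyond the tangent hyperplane at a rim point $b$ of $Y_j$. Then $[v_i,b]$ meets $E_0$ only at $b$. But every segment from $v_i$ to $E_0$ meets $Y_i$, so $b\in Y_i$, a contradiction.

Thus $L_j\subset\partial E$, and Step 1 applies at all points of $v_j+\sigma_m(L_j-v_j)$ other than $v_j$. The nearest-point map onto $E_0$ sends $L_j$ onto $Y_j$. So the $L_j$ are disjoint, and each has at least the area of $Y_j$. Radial projection is bi-Lipschitz, uniformly over $\mathcal E$. Therefore
$$\operatorname{area}(U_m(E)\cap I)>c^{-1}\sigma_m^{n-1}\operatorname{area}I. \tag{16}$$

*Step 3: Choice of the body.* Condition (16) is open in $E$ by Fatou's lemma, and dense by Step 2. By Baire's theorem, some $E$ satisfies it for all $m$ and all caps in a countable dense family. The complement of $U_m(E)$ then has no point of density, so it is null. Hence $\limsup_{\delta\to0}\nu(E,\omega,\delta)/\log(1/\delta)=\infty$ for almost every $\omega$.

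*Step 4: The two problems.* Take $h=-1$. For translation, let $f=\|\cdot\|_E$ and $g=f-1$. Write $t=\tau y$ with $y\in\partial E$ and $0<\tau\le\frac12$. Then $K(\alpha(p))=(1-\tau)E$. If $X'$ is admissible in the definition of $F_p(\delta)$, then $X'+t$ satisfies (15).

For tilt, let $f=H_E$ and $g=f-1$, and write $a=\tau y$ as before. Then $K(\alpha(p))=E^\circ/(1+\tau)$ and $g_p=H_{E+a}-1$. If $X'$ is admissible, the polytope $(1+\delta)(X')^\circ/(1+\tau)$ lies between $(E+\tau y)/(1+\tau)$ and $(1+\delta)E$. It therefore satisfies (15), and its vertices correspond to the facets of $X'$.

In both cases $F_p(\delta)\ge\nu(E,y/|y|,\delta)$, which proves (14). □

## 7. Improved Algorithm

We keep the subproblem $\mathrm Q_k$ and change the cuts. Step (a) below is the linearization step of Ref. 1, Algorithm 3.1, with a tolerance. Step (c) surrounds the current normal by $2n$ further normals, at a distance matched to the current accuracy.

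**Algorithm 7.1.** Choose $\epsilon\in[0,\sigma_0]$. Set $S_1=S$ and $\alpha_1=\bar\alpha$, with no incumbent.

*Iteration $k$.* Let $z^k$ maximize $g_p$ on $S_k$, with value $e_k$. Stop if $e_k<0$, or if $e_k=\epsilon=0$. Otherwise let $y^k=\pi(z^k)$, and let $u^k$ be a subgradient of $g_p$ at $y^k$, normalized to length one.

(a) Solve
$$\min\{f(x):x\in D\cap S,\ \langle u^k,x-y^k\rangle\ge-\epsilon\}. \tag{17}$$
If its value is below $\alpha_k$, take a solution as the incumbent $\bar x^{k+1}$ and set $\alpha_{k+1}=f(\bar x^{k+1})$. Otherwise keep the incumbent and set $\alpha_{k+1}=\alpha_k$.

(b) Compute $b_k=H_{K(\alpha_{k+1})}(u^k)$. Put $\gamma_k=\langle u^k,y^k\rangle-b_k$ and $s_k=\max\{e_k,\gamma_k\}$.

(c) Form $S_{k+1}$ by adding the constraints $\langle u,x\rangle\le H_{K(\alpha_{k+1})}(u)$ for $u=u^k$ and for $u=u^k\pm\sqrt{s_k}\,v$, where $v$ runs through the coordinate unit vectors.

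**Lemma 7.1.** We always have $K(\alpha_k)\subset S_k$. At every completed iteration, $\gamma_k\ge\epsilon$, $0<s_k\le1$, and
$$S_k\subset\bar G_p+\kappa e_kB,\qquad|z^k-y^k|\le\kappa e_k. \tag{18}$$
For $i<j$,
$$\langle u^i,y^i-y^j\rangle\ge\max\{\gamma_i,\ e_j/\kappa\}. \tag{19}$$

**Proof.** The first inclusion holds because $\alpha_k$ is nonincreasing.

If $x$ is feasible for (17), then $x+\epsilon u^k\notin G_p$, so $f(x)>\beta_0$ by (2). Hence $0\in K(\alpha_{k+1})$ and $b_k\ge0$. Suppose that $x\in K(\alpha_{k+1})$ and $\langle u^k,x-y^k\rangle>-\epsilon$. Moving $x$ slightly toward $0$ gives a feasible point of (17) with value below $\alpha_{k+1}$, which is impossible. So $\gamma_k\ge\epsilon$. The bounds on $s_k$ follow from the stopping rule and the normalization.

For $x\in S_k\setminus G_p$, write $\pi(x)=(1-\theta)x$. Convexity gives $0\le e_k-\theta/\kappa$, which proves (18).

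Finally, write $y^j=(1-\theta)z^j$. The Lipschitz bound gives $\theta\ge e_j$, and $\langle u^i,y^j\rangle\le(1-\theta)b_i$. Since $0\le b_i\le\langle u^i,y^i\rangle$, the left side of (19) is at least $\gamma_i$ and at least $\theta\langle u^i,y^i\rangle\ge\theta/\kappa$. □

For $0<\delta\le1$, let $N(\delta)$ count the completed iterations with $s_k\ge\delta$. This includes all those with residual $e_k\ge\delta$. If $\epsilon>0$, then $N(\epsilon)$ counts all completed iterations.

**Theorem 7.1.** Assume (i) and (ii). The following statements hold for all choices of solutions and subgradients in Algorithm 7.1.

(A) For almost every $p\in\Omega$ such that $\mathrm P(p)$ is feasible, the problem has a unique solution $x^*$, and
$$N(\delta)\le C_p\log(2/\delta),\qquad0<\delta\le1,$$
with $C_p$ independent of $\epsilon$. For $\epsilon=0$, the algorithm either stops with incumbent $x^*$, or there is $q_p<1$ such that
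$$\max\{e_k,\ f(\bar x^k)-\alpha(p),\ |\bar x^k-x^*|\}\le q_p^{\,k}\quad\text{for all large }k .$$

(B) Fix $a\in\sigma_0B$ and $0<\delta\le\sigma\le\sigma_0$. Then $N(\delta)$ is bounded by a Borel function of $t$ whose mean over $\sigma B$ is at most
$$c\,\kappa^{2n}\sigma^{-(n-1)/2}\log(2\sigma/\delta).$$

(C) For every $p\in\Omega$, including $p=0$, we have $N(\delta)\le c(\kappa/\delta)^{(n-1)/2}$. Suppose that $\mathrm P(p)$ is feasible. If $\epsilon>0$, the final incumbent lies in $D$, has value below $\alpha(p)$, and is within $\epsilon$ of $R^n\setminus G_p$. Every cluster point of these outputs as $\epsilon\to0$ is optimal. If $\epsilon=0$ and $\mathrm P(p)$ is stable, the final incumbent, or every cluster point of the incumbents, is optimal.

**Proof.** Fix $s\in(0,1]$. Divide the iterations with $s\le s_k<2s$ into two *groups*: those with $\gamma_k\ge s$, and the rest, for which $e_k\ge s$. By (19), within either group,
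$$\langle u^i,y^i-y^j\rangle\ge s/\kappa,\qquad i<j. \tag{20}$$
In each part we bound the size of a group and then sum over $s=\delta,2\delta,4\delta,\dots$.

*(A)* Take $p$, $K$, $x^*$, $u^*$ as in Proposition 3.2. Constants $C$ may depend on $p$. From (4), (5) and $K(\alpha_k)\subset S_k$,
$$K(\alpha_{k+1})\subset K(\alpha_k)\subset K+Ce_kB. \tag{21}$$
This is trivially true when $\alpha_k\le\alpha(p)$. For $k$ in the group, it gives
$$H_{G_p}(u^k)-H_K(u^k)\le\gamma_k+Ce_k\le Cs.$$
By (7), $|u^k-u^*|\le C\sqrt s$. We can therefore split the group into at most $C$ clusters, in each of which the normals differ by at most $\frac12\sqrt{s/n}$.

Let $i$ be the first index of a cluster and $j$ a later one. Each normal $u$ used in Step (c) of iteration $i$ is within $C\sqrt s$ of $u^*$. By (9) and (21), $\langle u,z^j-x^*\rangle\le Cs$. Choosing the best coordinate and sign gives
$$\langle u^i,z^j-x^*\rangle+\sqrt{s/n}\,|z^j-x^*|\le Cs .$$
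On the other hand, $\langle u^j,z^j-x^*\rangle\ge\langle u^j,y^j-x^*\rangle\ge0$, so
$$\langle u^i,z^j-x^*\rangle\ge-\tfrac12\sqrt{s/n}\,|z^j-x^*| .$$
Hence $|z^j-x^*|\le C\sqrt s$, and (18) gives $|y^j-x^*|\le C\sqrt s$.

Discard the first index of each cluster. For two remaining indices $j<l$, (20) and $\langle u^l,y^l-y^j\rangle\ge0$ yield
$$s/\kappa\le\langle u^j-u^l,y^j-y^l\rangle\le C\sqrt s\,|u^j-u^l| .$$
These normals are thus $(\sqrt s/C)$-separated in a ball of radius $C\sqrt s$. The size of the group is bounded independently of $s$, which proves the estimate for $N(\delta)$.

Now let $\epsilon=0$, so that incumbents are feasible. The residuals are nonincreasing, so $k\le N(e_k)$ whenever $e_k>0$. Therefore $e_k\le2\exp(-k/C_p)$, and (5) gives $0\le\alpha_k-\alpha(p)\le\Lambda e_k$. In particular, an incumbent exists at termination or for large $k$.

Suppose that $\bar x\notin G_p$ is within $\lambda$ of a point $x\in K$. Separation gives a unit $u$ with $\langle u,\bar x\rangle\ge H_{G_p}(u)$. Then $\langle u,x^*-x\rangle\le\lambda$, and $|u-u^*|^2\le C\lambda$ by (7). From (8),
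$$|x-x^*|^2\le C(\lambda+\sqrt\lambda\,|x-x^*|),$$
so $|x-x^*|\le C\sqrt\lambda$. The case $\lambda=0$ proves uniqueness. By (21), the case $\lambda=Ce_k$ gives $|\bar x^k-x^*|\le C\sqrt{e_k}$. This completes (A).

*(C)* Let $A=\bar G_{(0,a)}=\bar G_p+t\subset B$. By (20), the pairs $(y^k+t,u^k)$ of a group form an $(s/\kappa,s/\kappa)$-sequence in $A$. Lemma 4.1 bounds its length by $c(\kappa/s)^d$, and the sum over $s$ is geometric.

If $\epsilon>0$, the algorithm therefore stops, with $\psi_p(\alpha_k)<0$. For a feasible problem this means $\alpha_k<\alpha(p)$. The remaining properties of the output follow from (17), and those of its cluster points follow by continuity. If $\epsilon=0$, the final or limiting value $\alpha_*$ satisfies $\alpha_*\ge\alpha(p)$ and $\psi_p(\alpha_*)\le0$. Stability forces $\alpha_*=\alpha(p)$.

*(B)* By the bound just proved, the scales $s>\sigma$ contribute at most $c(\kappa/\sigma)^d$. For $s\le\sigma$, consider the chain of compact convex sets
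$$T_\beta=\{t'\in\sigma B:K(\beta)+t'\subset A+2\kappa sB\}.$$
Neither $A$ nor this chain depends on $t$. For $k$ in a group, (18) gives $t\in T_{\alpha_{k+1}}$. Every $t'$ in this set satisfies
$$b_k+\langle u^k,t'\rangle\le\langle u^k,y^k+t\rangle+2\kappa s,$$
so $\langle u^k,t'-t\rangle\le\gamma_k+2\kappa s\le3\kappa s$.

The group thus gives an $(s/\kappa,3\kappa s)$-sequence in $A$ which is active at $t$. By Proposition 4.1, its size has a Borel majorant with mean at most $c\kappa^{2n}\sigma^{-d}$. There are at most $\log_2(2\sigma/\delta)$ such scales. □

**Remark 7.1.** For $\epsilon=0$, Algorithm 7.1 is an outer approximation method in the sense of Section 6. Proposition 6.1 shows that the orders in $\delta$ and $\sigma$ in (A)–(C) are optimal among such methods with boundedly many cuts per iteration. For (C), take $p=0$ and $\sigma=\delta$. For $n\ge3$, Theorem 6.1 shows that (A) can fail when either component of $p$ is set to zero. It also shows that the residual estimate in Theorem 5.1 cannot be replaced by a linear one.

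**Remark 7.2.** The perturbed problems can be made to approximate P even when P is unstable. If $|t|,|a|\le\sigma$, then $|g_p-g|\le2\sigma$ on $S$. For small $\sigma$, perturb $g+2\sigma$ in place of $g$. Every resulting problem is feasible, has value at most $\min\mathrm P$, and has solutions satisfying $g\ge-4\sigma$. As $\sigma\to0$, these solutions cluster at solutions of P. Unlike the stabilization in Ref. 1, Proposition 6.2, this does not require $D$ to be polyhedral.

## 8. Conclusions

Under (i) and (ii), almost every small translation and tilt of the reverse convex constraint gives a problem that is either infeasible or solved globally at a linear rate by Algorithm 7.1. The translation localizes the nearly active normals, and the tilt localizes the nearly active points. In dimension three and higher, neither can be omitted.

These are iteration bounds in fixed dimension. The rate in Theorem 7.1(A) depends on the perturbation, and we have not bounded the work needed to solve $\mathrm Q_k$ or the convex programs. We do not know whether Tuy's unchanged algorithm converges linearly for almost every pair $(t,a)$.
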